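# Deterministic Time Lower Bounds and Conjunction Elimination for Consequence-based Reasoning in Horn Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Consequence-based calculi are called worst-case optimal when they match a complexity class. We ask whether their actual running times can be improved. On a normalised $\mathcal{ELI}$ ontology of size $n$, a calculus that builds a context graph of size $m$ runs in time $O(nm)$. We prove, without any complexity assumption, that every deterministic random-access algorithm needs worst-case time $nm/\mathrm{polylog}(nm)$, provided that $n$ and $m$ both exceed a polylogarithm of $nm$. We also prove a tight bound of $2^{v-o(v)}$ for such ontologies with $v$ concept names. For $\mathcal{EL}^+$ with unrestricted role inclusions, every such algorithm needs time $n^{3-o(1)}$ for a single subsumption test. This bound rests on a simulation of intersection by composition. The same simulation reduces $\mathcal{ELHO}$ subsumption, and the evaluation of any fixed three-variable Datalog program with at most binary predicates, to Dyck reachability in time $n^{1+o(1)}$. Hence $\mathcal{ELHO}$ subsumption and Dyck reachability have the same time exponent.

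## 1 Introduction

The central reasoning problem for description logics (DLs) is to decide whether an ontology entails a subsumption between two concepts. *Consequence-based* (CB) calculi solve it by saturation. They were developed for $\mathcal{EL}$ and its tractable extensions [Baader et al., 2005; Kazakov et al., 2012], and then for Horn-$\mathcal{SHIQ}$ [Kazakov, 2009]. Later calculi distribute their consequences over a graph of *contexts* that grows on demand [Simančík et al., 2014; Bate et al., 2016].

Tena Cucala et al. [2018; 2021] extended this approach to $\mathcal{ALCHOIQ}$ and $\mathcal{SROIQ}$. Their guiding aim was *pay-as-you-go* behaviour: a reasoner should spend only as much time as its input requires. Their calculus takes polynomial time on $\mathcal{ELHO}$ and exponential time on the main ExpTime-complete fragments.

Such guarantees do not show that the time spent is required. The ExpTime-hardness of $\mathcal{ELI}$ [Baader et al., 2008] is compatible with a reasoner whose cost grows only as the square root of the size of the context graph. Likewise, the standard calculus for $\mathcal{EL}^+$ takes time $O(n^4)$ [Kazakov et al., 2014], and P-completeness does not exclude a linear-time algorithm. The lower bounds of Krötzsch [2011] concern the arity of Datalog calculi and do not apply to other algorithms.

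Unconditional polynomial lower bounds have been derived from the time hierarchy theorem for pebble games [Adachi et al., 1984; Berkholz, 2012] and for intersections of automata [Swernofsky and Wehar, 2015]. The closest result to ours is by Balasubramanian and Majumdar [2026], who show that no deterministic multitape Turing machine decides pushdown reachability in time $O(n^{2-\varepsilon})$. This carries over to $\mathcal{EL}$, which contains Dyck reachability as a special case. To our knowledge, no larger unconditional bound is known for $\mathcal{EL}^+$. Moreover, the running times of CB calculi are measured on random-access machines, so a matching lower bound must hold in that stronger model.

In this paper, we prove three results.

1. **Every context must be paid for.** For normalised $\mathcal{ELI}$ ontologies, the cost of CB reasoning is the size of the ontology times the size of the context graph. No deterministic algorithm improves on this by more than a polylogarithmic factor in the worst case, unless one of the two sizes is itself polylogarithmic in their product (Theorem 1). The base of the exponential in the number of concept names is exactly 2 (Theorem 2).
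2. **Role chains force almost cubic time.** With unrestricted role inclusions, a single $\mathcal{EL}^+$ subsumption test needs deterministic time $n^{3-o(1)}$ (Theorem 4). The whole subsumption relation between names has only $O(n^2)$ pairs.
3. **Conjunction, role hierarchies and nominals are almost free.** A single $\mathcal{ELHO}$ subsumption test reduces in time $n^{1+o(1)}$ to one that uses none of these features. So does the evaluation of any fixed three-variable Datalog program with at most binary predicates (Theorem 5).

The third result identifies the cost of $\mathcal{ELHO}$ subsumption with the "cubic bottleneck" of program analysis [Heintze and McAllester, 1997; Melski and Reps, 2000; Chistikov et al., 2022]. The equivalences in that work concern problems whose rules compose derived relations. Ours also covers rules that intersect them.

Two ideas come from elsewhere. Heath et al. [2023] and Heath [2023] showed that circuits with cycles simulate random access with polylogarithmic overhead. We prove a version of this result that is uniform enough to be written as a small ontology. Our simulation of intersection uses the sum-of-squares device of Behrend [1946], in the manner of Chandra et al. [1983]. A related device finds many independent products inside one matrix product [Strassen, 1987]. All proofs are in the appendices.

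## 2 Preliminaries

**Machines.** A *program* is a deterministic word RAM. It has finitely many registers and a memory of natural numbers, initially zero apart from the input. Its instructions are the usual arithmetic and bitwise operations, conditional jumps, load, store, accept and reject. Each program comes with a constant $d$. It *runs in time $T$* on an input if it halts within $T$ steps and handles only numbers below $T^d$. Logarithms are to base 2.

**Description logics.** We use the standard semantics. A *role* $R$ is a role name $r$ or its inverse $r^-$. The letter $\Gamma$ denotes a possibly empty conjunction of concept names, which we also treat as a set. All ontologies are normalised as follows.

- An $\mathcal{ELI}$ ontology has axioms $\Gamma\sqsubseteq B$, $\Gamma\sqsubseteq\exists R.B$ and $\Gamma\sqsubseteq\forall R.B$, with $B$ a concept name. The last form is equivalent to $\exists R^-.\Gamma\sqsubseteq B$.
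- An $\mathcal{EL}^{\exists}$ ontology has axioms $A\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$, with $A,B$ concept names.
- An $\mathcal{EL}^+$ ontology may also use $\top$ and axioms $A\sqcap A'\sqsubseteq B$, $r\sqsubseteq s$ and $r\circ r'\sqsubseteq s$. As in [Baader et al., 2005], role inclusions need not be regular.
- An $\mathcal{ELHO}$ ontology has the axioms of $\mathcal{EL}^+$ other than $r\circ r'\sqsubseteq s$. Here $A,A',B$ may be any *basic concepts*: names, $\top$, $\bot$ or nominals $\{o\}$.

An *instance* is an ontology $\mathcal O$ with two concept names $A_0,B_0$. It is *positive* if $\mathcal O\models A_0\sqsubseteq B_0$. Its *size* is its number of symbol occurrences, each stored in one memory cell. A program *solves* an instance in time $T$ if it runs in time $T$ and accepts exactly when the instance is positive.

**Dyck reachability.** The input is a directed graph whose edges are labelled with opening and closing brackets of two kinds, together with two vertices. The question is whether some walk from the first to the second spells a balanced word. The size is the number of edges.

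## 3 The Cost of CB Reasoning

We first fix a calculus and a measure of its work. We then state its optimality, and finally turn to role chains and conjunction.

### 3.1 Definition of the Calculus

The calculus is a goal-directed form of that of Kazakov [2009], restricted to $\mathcal{ELI}$. It creates contexts as the eager strategy of Tena Cucala et al. [2018] does, and we keep their rule names.

**Definition 1.** A *context* is a set $K$ of concept names, to which an initially empty set $\mathcal S_K$ of names is attached. A *run* on an instance starts from the context $\{A_0\}$ and applies the rules of Table 1 while they add something new. Rule Succ is applied only when no other rule is applicable. The *graph size* of the instance is one plus the largest number of edges created in any run.

| Rule | If | Then |
|---|---|---|
| Core | $B\in K$ | add $B$ to $\mathcal S_K$ |
| Hyper | $\Gamma\sqsubseteq B\in\mathcal O$ and $\Gamma\subseteq\mathcal S_K$ | add $B$ to $\mathcal S_K$ |
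| Pred | $(K,f,K')$ is an edge, $f$ has role $R$, $\Gamma\sqsubseteq\forall R^-.B\in\mathcal O$ and $\Gamma\subseteq\mathcal S_{K'}$ | add $B$ to $\mathcal S_K$ |
| Succ | $f=(\Gamma\sqsubseteq\exists R.B)\in\mathcal O$ and $\Gamma\subseteq\mathcal S_K$ | add the context $K'=\{B\}\cup W_{K,R}$ and the edge $(K,f,K')$ |

*Table 1: The calculus. Here $W_{K,R}$ is the set of all $B'$ such that $\Gamma'\sqsubseteq\forall R.B'\in\mathcal O$ for some $\Gamma'\subseteq\mathcal S_K$.*

**Proposition 1.** *An $\mathcal{ELI}$ instance is positive iff $B_0\in\mathcal S_{\{A_0\}}$ at the end of a run. For size $n$ and graph size $m$, a run can be computed in time $O(nm)$. With $v$ concept names, this is at most $2^v n^{O(1)}$.*

### 3.2 Optimality of the Calculus

The next two theorems match these bounds. They make no assumption about how a program reasons.

**Theorem 1 (Optimality).** *For every program $\mathcal R$ there is a constant $c$ with the following property. For all $n,m\ge2$ with $\min(n,m)\ge(\log nm)^c$, some $\mathcal{ELI}$ instance of size at most $n$ and graph size at most $m$ is not solved by $\mathcal R$ in time $nm/(\log nm)^c$.*

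In particular, no correct program runs in time $n^{O(1)}m^{1-\varepsilon}$ for any $\varepsilon>0$.

**Theorem 2 (Number of names).** *For every program $\mathcal R$, every $\varepsilon>0$ and all sufficiently large $v$, some $\mathcal{ELI}$ instance with at most $v$ concept names and of size $v^{O(1)}$ is not solved by $\mathcal R$ in time $2^{(1-\varepsilon)v}$.*

Both lower bounds apply to deterministic reasoners for every logic containing $\mathcal{ELI}$, including $\mathcal{ALCHOIQ}$ and its Horn fragment. Their proofs pass through the following succinct Horn theories.

**Definition 2.** A *cube program* $\Pi$ of *dimension* $\ell$ derives atoms $q(u)$, where $q$ is a predicate and $u\in\{0,1\}^\ell$ is a *node*. We identify nodes with numbers, write $u_i$ for the bit of weight $2^i$, and put $e_i=2^i$. Each rule applies at every node and has one of these forms:

- (C1) $[u_i=b]\to q(u)$, with $b\in\{0,1\}$;
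- (C2) $q'(u)\wedge q''(u)\to q(u)$;
- (C3) $q'(u\oplus e)\to q(u)$, with $e\in\{0,e_0,\dots,e_{\ell-1}\}$.

The program *accepts* if it derives $\mathsf{goal}(0)$. Its *size* $|\Pi|$ is $\ell$ plus its number of rules.

**Lemma 1 (Simulation).** *There is an algorithm that takes a program $\mathcal M$, a number $\tau$, and three numbers below $2^\tau$ to be placed in the registers of $\mathcal M$. It returns a cube program that accepts iff $\mathcal M$ accepts this input in time $2^\tau$. For fixed $\mathcal M$, the algorithm takes time $\tau^{O(1)}$, and the dimension lies between $\tau$ and $\tau+O(\log\tau)$.*

What matters is that the dimension is $(1+o(1))\tau$, since a larger leading constant would weaken every exponent we obtain. The single-use memory and the routing network in the proof follow Heath [2023]. We add a layout in which all nodes carry the same few rules.

### 3.3 Role Chains and Conjunction

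In $\mathcal{EL}^+$, a calculus can derive cubically many consequences $A\sqsubseteq\exists r.B$. To use each as an atom of a cube program we need rule (C2), but $\mathcal{EL}^+$ can only compose roles and cannot intersect them. We show that composition is enough.

**Definition 3.** A *relational system* has a finite domain $V$, facts $P(a,b)$ with $a,b\in V$, and inclusions $E\subseteq P$. The expression $E$ is built from predicates, the identity $\mathsf{id}$ and the full relation $\mathsf U$ by composition, intersection and converse. The system denotes its least solution. Its *length* is the total length of its inclusions. A *chain system* has only inclusions $P_1\circ P_2\subseteq P$ between predicates.

**Theorem 3 (Elimination of intersection).** *Consider a relational system with $N\ge2$ elements, $M$ facts and length $g\ge1$. For some $\kappa=2^{O(\sqrt{\log N})}$, one can compute in time $O(M)+(N+g)\kappa$ a chain system with at most $N\kappa$ elements, at most $2M+N\kappa$ facts and length at most $g\kappa$. Its domain contains $V$, and its least solution agrees with the original one on all original predicates.*

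**Theorem 4 (Cubic lower bound).** *For every program $\mathcal R$ there is a constant $c$ such that, for all sufficiently large $n$, some $\mathcal{EL}^+$ instance of size at most $n$ is not solved by $\mathcal R$ in time $n^3/2^{c\sqrt{\log n}}$. The instance contains no conjunction.*

Theorem 3 also applies to the rules of a calculus, with the input ontology supplying the facts.

**Theorem 5 (Elimination of conjunction).**

1. *An $\mathcal{ELHO}$ instance of size $n$ can be transformed in time $n\cdot2^{O(\sqrt{\log n})}$ into an $\mathcal{EL}^{\exists}$ instance with the same answer.*
2. *Fix a Datalog program with unary and binary predicates and at most $3j$ variables per rule. Given a database with $N$ constants and $M$ facts, one can compute an $\mathcal{EL}^{\exists}$ ontology in time $N^{j+o(1)}+O(M)$. It entails $\mathsf{In}_{P,a}\sqsubseteq\mathsf{Out}_{P,b}$ iff the program derives $P(a,b)$. Unary atoms are read as $P(a,a)$.*

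**Corollary 1.** *Subsumption in $\mathcal{ELHO}$, subsumption in $\mathcal{EL}^{\exists}$ and Dyck reachability reduce to one another in time $n^{1+o(1)}$. Hence the infimum of the exponents $\gamma$ for which an $O(n^\gamma)$ algorithm exists is the same for all three.*

We end the section with the idea behind Theorem 3.

**Example 1.** Let $P_1=\{(1,2)\}$ and $P_2=\{(1,2),(0,3)\}$.

- Replace each $(a,b)\in P_1$ by $(a,a+b)$ with tag $b^2$. This gives $(1,3)$ with tag $4$.
- Replace each $(a,b)\in P_2$ by $(a+b,b)$ with tag $-b^2-2ab$. This gives $(3,2)$ with tag $-8$ and $(3,3)$ with tag $-9$.
- Compose the two relations and add the tags. This gives $(1,2)$ with tag $-4$ and $(1,3)$ with tag $-5$.
- Add $2ab$ to the tag of each resulting pair $(a,b)$.

Now $(1,2)$, the only pair in $P_1\cap P_2$, has tag $0$, and the spurious pair $(1,3)$ has tag $1$. In general the final tag is a squared distance. On a large domain we work digit by digit, so there are few tags and they can be kept in the predicate names. $\lhd$

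## 4 Conclusion and Future Work

For normalised $\mathcal{ELI}$, the running time of CB reasoning is optimal among deterministic algorithms up to polylogarithmic factors, throughout the range of Theorem 1. Unrestricted role chains force almost cubic deterministic time. A single $\mathcal{ELHO}$ test has the same exponent as Dyck reachability.

Several questions remain. Our lower bounds are obtained by diagonalisation, and they do not cover randomised or non-uniform algorithms. The role inclusions in Theorem 4 need not be regular, so the theorem does not cover OWL 2 EL. The exponent of $\mathcal{EL}^+$ lies between 3 and 4, and the common exponent in Corollary 1 is unknown. The reduction for $\mathcal{ELHO}$ depends on $A_0$, so it does not give one-pass classification with nominals. Finally, we have no matching upper bounds for calculi with disjunction.

## A Proof of the upper bound (Proposition 1)

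**Soundness.** The rules preserve two invariants. If $B\in\mathcal S_K$, then $\mathcal O\models K\sqsubseteq B$. If $(K,f,K')$ is an edge and $f$ has role $R$, then $\mathcal O\models K\sqsubseteq\exists R.K'$.

**Completeness.** At the end of a run, take the contexts as a domain, and let $K$ satisfy the names in $\mathcal S_K$. For each axiom $\Gamma\sqsubseteq\exists R.B$ with $\Gamma\subseteq\mathcal S_K$, put an $R$-edge from $K$ to $\{B\}\cup W_{K,R}$, using the final value of $W_{K,R}$. Axioms of the first two forms then hold.

Consider an axiom $\Gamma\sqsubseteq\forall R.B$ and a pair $(K_1,K_2)$ in $R$ with $\Gamma\subseteq\mathcal S_{K_1}$. If the pair was introduced as an $R$-edge from $K_1$, then $B\in K_2\subseteq\mathcal S_{K_2}$. If it was introduced as an $R^-$-edge from $K_2$, then Pred gives $B\in\mathcal S_{K_2}$. So we have a model, in which $\{A_0\}$ satisfies exactly the names in $\mathcal S_{\{A_0\}}$.

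**Time.** Each context keeps, for each axiom, the number of names still missing from its left side [Dowling and Gallier, 1984]. This costs $O(n)$ per context. When the counter of a universal axiom reaches zero, we update $W_{K,R}$ and visit the incoming edges. When an edge is created, we look up its target in a trie and scan the universal axioms once. This costs $O(n)$ per edge.

Candidates $(K,f)$ for Succ wait in a queue. Once processed, a candidate moves to a list for $(K,R)$, and the list returns to the queue whenever $W_{K,R}$ grows. Processing a candidate again creates a new edge unless the only new member of $W_{K,R}$ is the filler of $f$. This exception occurs at most once per candidate. The total time is therefore $O(nm)$.

With $v$ names there are at most $2^v$ contexts. The targets for a fixed pair $(K,f)$ form an increasing chain, so $m\le1+2^vnv$. $\square$

## B Proof of the simulation lemma (Lemma 1)

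Let $d$ be the constant of $\mathcal M$ and let $w=d\tau$. Choose the least $\ell$ such that $H=2^{\ell-2}\ge(2w+4)2^\tau$.

### B.1 Reading each word once

We first turn the computation into a sequence of words $\sigma_0,\dots,\sigma_{4H-1}$, each of $\tau^{O(1)}$ bits, with the following properties.

- The word $\sigma_0$ is determined by the input, and $\sigma_u=0$ for $u>H$.
- Step $t<H$ *requests* an index $a_t=\mathrm{Req}(t,\sigma_t)$ and produces $\sigma_{t+1}=\mathrm{Next}(t,\sigma_t,\sigma_{a_t})$.
- The indices $a_t$ are pairwise distinct, and each satisfies $a_t\le t$ or $a_t>H$.
- Bit 0 of $\sigma_H$ is 1 iff $\mathcal M$ accepts in time $2^\tau$.
- Circuits for Req and Next can be constructed in time $\tau^{O(1)}$.

A word holds the registers, program counter, step count and status of $\mathcal M$. It also holds a root pointer, a scratch area and one *record*.

The memory of $\mathcal M$ is a binary tree of depth $w$ whose vertices are records. A leaf holds the content of a cell. An inner vertex holds two pointers. A pointer is either the index of a word or nil, which stands for a subtree of zeros. Initially the root pointer is nil.

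A load or store is simulated as follows. In $w+1$ steps, we walk from the root to the addressed leaf, requesting each vertex and copying it to the scratch area. In $w+1$ further steps, we write the path anew from the leaf upwards, one record per word. Each new inner vertex points to the copy just made and keeps its other pointer. The last copy becomes the root.

All requested vertices have now left the tree, so none is requested again. A step $t$ with nothing to request, including one that meets nil, requests $2H+t$. Other instructions of $\mathcal M$ take one step. The status is frozen when $\mathcal M$ halts, exceeds $2^\tau$ steps, or produces a number of at least $2^w$. Both Req and Next are computable in polynomial time, which gives the circuits.

### B.2 Networks

A *network* has variables of fixed bit widths and instructions
$$X(u\oplus e):=f(u,Y(u),Y'(u)).$$
Here $e$ is as in (C3), either argument may be absent, and $f$ is a partial function. It is given by a circuit with binary gates and an extra output for definedness. The network *derives* the least set of assignments $X(u)=z$ that is closed under its instructions at all nodes. It is *single-valued* if no $X(u)$ receives two values.

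**Claim 1.** *From a single-valued network one can compute in polynomial time a cube program that derives $X_{i,b}(u)$ iff the network derives some $X(u)=z$ with $z_i=b$.*

*Proof.* By adding gates, make each definedness output depend syntactically on all input wires of its circuit. Give each wire $g$ of each instruction two predicates $g^0,g^1$. For input wires, derive them by (C1), or copy them from the predicates of the arguments by (C3). For each gate, write one rule (C2) per row of its truth table. Finally, if the definedness output is 1 and output $i$ is $b$ at $u$, derive $X_{i,b}(u\oplus e)$, using (C2) and (C3).

All the stated atoms are derived, by induction on the network's derivation. The converse is by induction on the cube program's derivation, with this invariant: $g^b(u)$ is derived only if the arguments on which $g$ depends have values at $u$, and $g$ evaluates to $b$ on them. Single-valuedness ensures that all bits of an argument come from the same value. $\square$

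### B.3 Channels

For nodes $s,t$, let $\mathrm{mix}_i(s,t)$ have the $i$ least significant bits of $t$ and the other bits of $s$.

A *forward channel* has variables $Z_0,\dots,Z_\ell$, each holding a destination and a message. It copies $Z_i(u)$ to $Z_{i+1}$ at either $u$ or $u\oplus e_i$, whichever agrees with the destination in bit $i$. This takes two instructions. A message from $s$ to $t$ thus occupies $Z_i$ at $\mathrm{mix}_i(s,t)$. A last instruction delivers it to the receiving variable.

A *backward channel* corrects the bits in the opposite order. A message from $t$ to $s$ then visits the same nodes in reverse.

Call a set of pairs *separated* if each $\mathrm{mix}_i$ is injective on it. If one message is sent per pair of a separated set, no variable of the channel receives two values at a node. We use the following classical criterion [Leighton, 1992].

**Claim 2.** *If $0<|t-t'|\le|s-s'|$, then $\mathrm{mix}_i(s,t)\ne\mathrm{mix}_i(s',t')$ for all $i$.*

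*Proof.* Equality would give $|s-s'|<2^i$ and $t\equiv t'\pmod{2^i}$. This contradicts $0<|t-t'|<2^i$. $\square$

In particular, the pairs $(u,u+1)$ are separated.

### B.4 Routing the requests

A *$j$-block* is a maximal set of nodes sharing their $j$ most significant bits. Let $\mathrm{first}_j(a)$ be the least node of the $j$-block of $a$. For $j<\ell$, let $\mathrm{dir}_j(a)$ be the next bit of $a$ after those $j$. For $t<H$, define
$$p_j(t)=\mathrm{first}_j(a_t)+\#\{s<t : \mathrm{first}_j(a_s)=\mathrm{first}_j(a_t)\}.$$
Since the requests are distinct, $p_j(t)$ lies in the $j$-block of $a_t$. Hence $p_j$ is injective, $p_0(t)=t$ and $p_\ell(t)=a_t$.

Fix $j<\ell$ and a bit $b$. The pairs $(p_j(t),p_{j+1}(t))$ with $\mathrm{dir}_j(a_t)=b$ are separated. Indeed, for requests to different $j$-blocks, the mixed nodes lie in different $j$-blocks. Two such requests to the same $j$-block also go to the same $(j+1)$-block. The requests to the smaller block form a subsequence of those to the larger, so Claim 2 applies.

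The network has a variable $S$ for words, and variables $P_j$, $Q_j$ and $C_j$ for requests, replies and counters. Its instructions are the following, with $j<\ell$.

1. Set $S(0):=\sigma_0$, and $S(u):=0$ for $u>H$.
2. For $u<H$, set $P_0(u):=(\mathrm{Req}(u,S(u)),0)$.
3. If $u=\mathrm{first}_j(u)$, set $C_j(u):=(0,0)$.
4. Given $P_j(u)=(a,\cdot)$ and $C_j(u)=(c_0,c_1)$, let $b=\mathrm{dir}_j(a)$. Send $(a,u)$ to $P_{j+1}$ at $\mathrm{first}_{j+1}(a)+c_b$, through a forward channel reserved for $(j,b)$.
5. Given the same arguments, if $u$ is not last in its $j$-block, send the counters with $c_b$ increased by one to $C_j$ at $u+1$. Use a further forward channel reserved for $j$.
6. Given $P_\ell(u)$ and $S(u)$, set $Q_\ell(u):=S(u)$.
7. Given $P_{j+1}(u)=(a,u')$ and $Q_{j+1}(u)$, send $Q_{j+1}(u)$ to $Q_j$ at $u'$, through a backward channel reserved for $(j,\mathrm{dir}_j(a))$.
8. For $u<H$, given $S(u)$ and $Q_0(u)$, send $\mathrm{Next}(u,S(u),Q_0(u))$ to $S$ at $u+1$, through one more forward channel.

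There are $O(\ell^2)$ instructions, including those of the channels.

Put $p_{-1}(t)=0$. The *intended* assignments are
$$S(u)=\sigma_u,\qquad P_j(p_j(t))=(a_t,p_{j-1}(t)),\qquad Q_j(p_j(t))=\sigma_{a_t},$$
together with two further groups. If a $j$-block receives at least $r$ requests, then $C_j$ at its node of offset $r$ counts the two directions among the first $r$ of them. The channels hold the messages that instructions 4, 5, 7 and 8 send from these assignments.

This set is closed under the instructions, by the definition of $p_j$. It is single-valued, because each $p_j$ is injective and each channel carries a separated set. So the network derives only intended assignments and is single-valued.

Conversely, we show by induction on $t$ that it derives everything belonging to step $t$. Suppose that $S(0),\dots,S(t)$ and all messages of earlier steps have been derived. Instruction 2 starts request $t$. The counter $C_j(p_j(t))$ is given by instruction 3 or was sent by the previous request to the same $j$-block. So the request reaches $a_t$, passing on the counters as it goes. The value $S(a_t)$ is available, since $a_t\le t$ or $a_t>H$. Instructions 6 and 7 return it to $t$, and instruction 8 derives $S(t+1)=\sigma_{t+1}$.

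Apply Claim 1 and add the rule $S_{0,1}(u\oplus e_{\ell-2})\to\mathsf{goal}(u)$. Since $H=e_{\ell-2}$, the resulting cube program accepts iff bit 0 of $\sigma_H$ is 1. $\square$

## C Proof of optimality

### C.1 Diagonalisation

A *translation* is a program that maps a cube program $\Pi$ and a number $j\le\ell$ to an instance that is positive iff $\Pi$ accepts. The next lemma adapts the argument of Hartmanis and Stearns [1965].

**Lemma 2.** *For every translation $\mathcal T$ and program $\mathcal R$ there is a constant $a$ such that, for all $\tau\ge a$ and $j\le\tau$, there is a cube program $\Pi$ with these properties.*

1. *$|\Pi|\le\tau^a$ and $\tau\le\ell\le\tau+a\log\tau$.*
2. *If $\mathcal T$ runs on $(\Pi,j)$ in time $2^\tau/a$, then $\mathcal R$ does not solve $\mathcal T(\Pi,j)$ in time $2^\tau/a$.*

*Proof.* Define a program $\mathcal D$ with input $(e,\tau,j)$. It applies Lemma 1 to the program with code $e$, the number $\tau$ and the input $(e,\tau,j)$, obtaining $\Pi$. It then computes $\mathcal T(\Pi,j)$, runs $\mathcal R$ on the result, and accepts iff $\mathcal R$ rejects.

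The three phases use different residue classes of memory cells, at a constant slowdown. The first phase simulates a Turing machine, so apart from the input it handles only numbers linear in its running time. We give $\mathcal D$ a word-size constant $d$ greater than those of $\mathcal T$ and $\mathcal R$.

Now let $e$ be the code of $\mathcal D$. For large $a$ we have $e<2^\tau$, and Lemma 1 gives property 1. The first phase takes time $\tau^{O(1)}$. Suppose that $\mathcal T$ and $\mathcal R$ both run in time $2^\tau/a$. For large $a$, the program $\mathcal D$ then runs in time $2^\tau$. So the instance is positive iff $\Pi$ accepts, iff $\mathcal D$ accepts, iff $\mathcal R$ rejects it. Thus $\mathcal R$ answers wrongly. $\square$

### C.2 Proof of Theorem 1

Split a node into its $j$ low bits $\alpha$ and its other bits $\beta$. Contexts will represent $\alpha$, and concept names $q_\beta$ will represent $\beta$. For $i,k<j$ and $b\in\{0,1\}$, take the axioms
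$$A_0\sqsubseteq I_{i,0},\qquad \top\sqsubseteq\exists r_i.G,\qquad I_{k,b}\sqsubseteq\forall r_i.I_{k,b'},$$
where $b'=1-b$ if $k=i$, and $b'=b$ otherwise. For each $\beta$, translate the rules of $\Pi$ as follows.

- (C1) becomes $I_{i,b}\sqsubseteq q_\beta$ if $i<j$. Otherwise it becomes $\top\sqsubseteq q_\beta$ if $\beta$ passes the test, and is dropped if not.
- (C2) becomes $q'_\beta\sqcap q''_\beta\sqsubseteq q_\beta$.
- (C3) becomes $q'_\beta\sqsubseteq\forall r_i^-.q_\beta$ if $e=e_i$ with $i<j$. Otherwise it becomes $q'_{\beta\oplus e}\sqsubseteq q_\beta$.

Let $B_0=\mathsf{goal}_0$.

**Correctness.** Let $I_\alpha$ be the conjunction of the names $I_{i,\alpha_i}$. The ontology entails $I_\alpha\sqsubseteq\exists r_i.I_{\alpha\oplus e_i}$. By induction, it entails $I_\alpha\sqsubseteq q_\beta$ whenever $\Pi$ derives $q(\alpha,\beta)$.

For the converse, take the domain $\{0,1\}^j$, and let $r_i$ flip bit $i$. Let $G$ hold everywhere, $A_0$ only at $0$, and $I_{i,b}$ where bit $i$ is $b$. Let $q_\beta$ hold at $\alpha$ iff $q(\alpha,\beta)$ is derived. This is a model. So the instance is positive iff $\Pi$ accepts.

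**Graph size.** The only universal axioms over the roles $r_i$ concern the names $I_{k,b}$, and Pred adds none of these names. Since Succ has the lowest priority, every context other than $\{A_0\}$ has the form $\{G\}\cup I_\alpha$. Each context has $j$ outgoing edges. For $j\ge1$, the graph size is at most $1+j(2^j+1)\le j2^{j+2}$.

**Parameters.** The translation takes time $2^{\ell-j}|\Pi|^{O(1)}$. Apply Lemma 2. For a constant $a'$, the time of the translation and the size of the instance are both at most $2^{\tau-j}\tau^{a'}$. Put
$$\lambda=\log nm\ge2,\qquad j=\lfloor\log(m/(4\lambda))\rfloor,\qquad \tau=j+\lfloor\log(n/\lambda^{a'})\rfloor.$$
If $c$ is large and $\min(n,m)\ge\lambda^c$, then $a\le j\le\tau\le\lambda$ and $2^j\ge a\tau^{a'}$. So the instance has size at most $n$ and graph size at most $m$, and it is built in time $2^\tau/a$. By Lemma 2, $\mathcal R$ does not solve it in time
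$$2^\tau/a\ \ge\ \frac{nm}{16a\lambda^{a'+1}}\ \ge\ \frac{nm}{\lambda^c}.\qquad\square$$

### C.3 Proof of Theorem 2

We now let a context represent a whole atom $q(u)$, using just over one name per bit. By adding predicates and rules (C3) with $e=0$, assume that each predicate is the head of at most one rule (C2).

Let $h=\lceil\log(3|\Pi|)\rceil$. View an atom as a sequence of *fields* of at most $h$ bits. Field 0 holds $q$, and fields $1,\dots,\lceil\ell/h\rceil$ hold $u$.

Give each field $p$ its own $h'=h+O(\log h)$ concept names, where $\binom{h'}{\lfloor h'/2\rfloor}\ge2^h$. Encode the values $z$ of the field by distinct sets $C_p(z)$ of $\lfloor h'/2\rfloor$ of these names. No code contains another. The only other concept names are $A_0,G,Y,Y_1,Y_2$, and we put $B_0=Y$.

The ontology contains $Y_1\sqcap Y_2\sqsubseteq Y$, and $A_0\sqsubseteq B$ for each name $B$ in the code of $\mathsf{goal}(0)$. For a rule (C1) with head $q$ that tests a bit of field $p$, it contains $C_0(q)\sqcap C_p(z)\sqsubseteq Y$ for each $z$ that passes the test.

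Consider next a premise $q'(u\oplus e)$ of a rule (C2) or (C3) with head $q$. Let $p$ be the field affected by $e$, with $p=1$ if $e=0$. For each value $z$ of that field, take a fresh role $r$ and these axioms:

- $C_0(q)\sqcap C_p(z)\sqsubseteq\exists r.G$;
- $\top\sqsubseteq\forall r.B$ for $B\in C_0(q')\cup C_p(z\oplus e)$;
- $B\sqsubseteq\forall r.B$ for the names $B$ of fields other than $0$ and $p$;
- $Y\sqsubseteq\forall r^-.Y$ for a rule (C3), and $Y\sqsubseteq\forall r^-.Y_s$ for premise $s\in\{1,2\}$ of a rule (C2).

By induction, the code of every derived atom is subsumed by $Y$.

For the converse, take all atoms as a domain, each satisfying $G$ and the names in its code. Let $A_0$ hold only at $\mathsf{goal}(0)$. Let the role $r$ above link each $q(u)$ whose field $p$ is $z$ to $q'(u\oplus e)$. Let $Y$ hold at the derived atoms. Let $Y_s$ hold at $q(u)$ if $q$ has a rule (C2) whose premise $s$ is derived at $u$. Since no code contains another, $C_p(z)$ holds exactly where field $p$ is $z$. So all axioms hold, and the instance is positive iff $\Pi$ accepts.

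This translation takes polynomial time. For the cube program of Lemma 2 we have $h=\Theta(\log\tau)$, so the number of names is at most $(\ell/h+2)h'+5=\tau+o(\tau)$. Given $v$, we can therefore take $\tau=v-o(v)$. Then $\mathcal R$ does not solve the instance in time $2^\tau/a=2^{v-o(v)}$. $\square$

## D Proof of the elimination of intersection (Theorem 3)

**Normalisation.** For each predicate $P$, add a predicate $P^-$ with the reversed facts. For each inclusion $E\subseteq P$, add $E^-\subseteq P^-$. Push all converses down to the predicates and read them as the new predicates. By symmetry, $P^-$ is the converse of $P$ in the least solution.

List $\mathsf{id}$ as $N$ facts. Write $\mathsf U$ as the composition of $V\times\{a\}$ and $\{a\}\times V$ for some $a\in V$, using $2N$ facts. After naming subexpressions, every inclusion has the form $P_1\subseteq P$, $P_1\circ P_2\subseteq P$ or $P_1\cap P_2\subseteq P$.

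**Digits.** Let $k=\lceil\sqrt{\log N}\rceil$ and $L=2^k$. Identify $V$ with a subset of $\{0,\dots,L-1\}^k$. The new domain is $V'=\{0,\dots,2L-1\}^k$, of size $2^{k^2+k}=N\cdot2^{O(\sqrt{\log N})}$.

For each position $i$ and digits $a,b<2L$, add a predicate $T_{i,a,b}$. Its facts link each $x\in V'$ with $x_i=a$ to the vector obtained by changing that digit to $b$. There are $2kL|V'|$ such facts.

**Transforming a relation.** Let $X$ be a predicate whose pairs use only digits below $L$. Let $\varphi$ map pairs of digits below $L$ to pairs of digits below $2L$. Let $\omega$ give each pair of digits below $L$ an integer weight of absolute value at most $3L^2$.

Introduce fresh predicates $X^{i,s}$ for $0\le i\le k$ and $|s|\le3iL^2$. Add $X\subseteq X^{0,0}$ and, whenever $\varphi(a,b)=(a',b')$, the inclusion
$$T_{i,a',a}\circ X^{i-1,s}\circ T_{i,b,b'}\ \subseteq\ X^{i,\,s+\omega(a,b)}.$$
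By induction on $i$, the relation $X^{i,s}$ is obtained from the pairs $(x,y)\in X$ with $\sum_{p\le i}\omega(x_p,y_p)=s$ by applying $\varphi$ at the first $i$ positions. Write $X[\varphi;\omega;s]$ for $X^{k,s}$.

**Intersection.** Replace each inclusion $P_1\cap P_2\subseteq P$ as follows. Form the predicates
$$A_s=P_1[(a,b)\mapsto(a,a+b);\ b^2;\ s],$$
$$B_s=P_2[(a,b)\mapsto(a+b,b);\ -b^2-2ab;\ s].$$
With fresh predicates $Z_t$, add the following inclusions for all $s,s',t$ of absolute value at most $3kL^2$:
$$A_s\circ B_{s'}\subseteq Z_{s+s'},\qquad Z_t[(a,b)\mapsto(a,b);\ 2ab;\ -t]\subseteq P.$$

Let $P_1,P_2\subseteq V\times V$ be arbitrary, and give the fresh predicates their least values. Vectors are added coordinatewise. A pair $(x,y')$ lies in $Z_t$ iff there are $(x,y)\in P_1$ and $(x',y')\in P_2$ with
$$x+y=x'+y'\qquad\text{and}\qquad t=\|y\|^2-\|y'\|^2-2\langle x',y'\rangle.$$
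The pair is passed to $P$ iff $t+2\langle x,y'\rangle=0$. Since $x'-x=y-y'$,
$$t+2\langle x,y'\rangle=\|y\|^2-\|y'\|^2-2\langle y-y',y'\rangle=\|y-y'\|^2.$$
This vanishes iff $y=y'$, and then also $x=x'$. So exactly the pairs of $P_1\cap P_2$ are passed to $P$.

It follows that the old least solution extends to a solution of the new system. The new least solution is thus contained in the old one on the original predicates, and in particular these stay within $V\times V$. By the same calculation, it satisfies the old inclusions. The two solutions therefore agree.

Each intersection contributes $(kL)^{O(1)}=2^{O(\sqrt{\log N})}$ inclusions. Finally, split ternary compositions, and turn each $P_1\subseteq P$ into a composition with a predicate that lists the identity on $V'$. The original facts are re-encoded by table lookup. This gives the stated bounds. $\square$

## E Complexity results for $\mathcal{EL}^+$ and $\mathcal{ELHO}$

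### E.1 Proof of Theorem 4

Let $\Pi$ be a cube program of dimension $\ell\ge4$, and let $h=\lceil\ell/3\rceil$. Split a node as $(x,y,z)$, where $x$ and $y$ have $h$ bits and $z$ has the remaining bits, at most $h$.

Form a relational system on $\{0,1\}^h$ with a predicate $q_z$ for each $q$ and $z$. Its facts are
$$F_i=\{(x,x\oplus e_i)\}\qquad\text{and}\qquad D_{i,b}=\{(x,x):x_i=b\}.$$
For each $z$, a rule with head $q$ gives an inclusion $E\subseteq q_z$.

- For (C1), $E$ is $D_{i,b}\circ\mathsf U$ if bit $i$ of $x$ is tested, and $\mathsf U\circ D_{i,b}$ if bit $i$ of $y$ is tested. A test on $z$ gives $E=\mathsf U$ if it succeeds, and no inclusion otherwise.
- For (C2), $E$ is $q'_z\cap q''_z$.
- For (C3), $E$ is $F_i\circ q'_z$ if bit $i$ of $x$ is flipped, $q'_z\circ F_i$ if bit $i$ of $y$ is flipped, and $q'_{z\oplus e}$ otherwise.

Then $(x,y)\in q_z$ in the least solution iff $\Pi$ derives $q(x,y,z)$. The system has $2^h$ elements, $O(h2^h)$ facts and length $O(2^h|\Pi|)$. Apply Theorem 3.

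From the resulting chain system, build an ontology with a name $K_a$ for each element and a role for each predicate. Its axioms are:

- $K_a\sqsubseteq\exists P.K_b$ for each fact $P(a,b)$;
- $P_1\circ P_2\sqsubseteq P$ for each inclusion;
- $\exists\,\mathsf{goal}_0.K_0\sqsubseteq B_0$.

Let $A_0=K_0$. By induction, the ontology entails $K_a\sqsubseteq\exists P.K_b$ for every pair $(a,b)\in P$ of the least solution. Conversely, the least solution is a model when $K_a=\{a\}$ and $B_0=\{a:(a,0)\in\mathsf{goal}_0\}$. So the instance is positive iff $\Pi$ accepts.

Apply Lemma 2. For a constant $a'$, the time of the translation and the size of the instance are at most $2^{\tau/3+a'\sqrt\tau}$. For large $\tau$ this is below $2^\tau/a$. Choose the largest $\tau$ with $2^{\tau/3+a'\sqrt\tau}\le n$. Then $\tau=3\log n-O(\sqrt{\log n})$, and $\mathcal R$ does not solve the instance in time $2^\tau/a$. $\square$

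### E.2 From chain systems to $\mathcal{EL}^{\exists}$

The next construction is the usual product of a grammar and a graph, written as an ontology.

**Lemma 3.** *From a chain system with $N$ elements, $M$ facts and length $g$, one can compute in time $O(gN+M)$ an $\mathcal{EL}^{\exists}$ ontology that entails $\mathsf{In}_{P,a}\sqsubseteq\mathsf{Out}_{P,b}$ iff $(a,b)\in P$ in the least solution.*

*Proof.* A fact $P(a,b)$ gives the axiom $\mathsf{In}_{P,a}\sqsubseteq\mathsf{Out}_{P,b}$. An inclusion $\iota=(P_1\circ P_2\subseteq P)$ gives, for every element $a$, the axioms
$$\mathsf{In}_{P,a}\sqsubseteq\exists r_\iota.\mathsf{In}_{P_1,a},\qquad \exists r_\iota.\mathsf{Out}_{P_1,a}\sqsubseteq\mathsf{Mid}_{\iota,a},$$
$$\mathsf{Mid}_{\iota,a}\sqsubseteq\exists s_\iota.\mathsf{In}_{P_2,a},\qquad \exists s_\iota.\mathsf{Out}_{P_2,a}\sqsubseteq\mathsf{Out}_{P,a}.$$
The "if" direction follows by induction on derivations.

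For the converse, take the pairs $(P,a)$ as a domain. Let $(P,a)$ satisfy $\mathsf{In}_{P,a}$, and $\mathsf{Out}_{P,b}$ for each $(a,b)\in P$. For each $\iota$ as above, give $(P,a)$ the $r_\iota$-successor $(P_1,a)$. For each $(a,c)\in P_1$, let $(P,a)$ also satisfy $\mathsf{Mid}_{\iota,c}$ and have the $s_\iota$-successor $(P_2,c)$. The last displayed axiom holds because $P_1\circ P_2\subseteq P$, and the others hold by construction. $\square$

By Theorem 3 and Lemma 3, it suffices for Theorem 5 to express each problem by a relational system of constant length. We need $O(n)$ elements and facts in part 1. In part 2 we need $N^j$ elements and $O(N^j+M)$ facts.

### E.3 Proof of Theorem 5, part 1

We write a variant of the rules of Baader et al. [2005] and Kazakov et al. [2012] as a relational system. Its elements are the basic concepts, roles and axioms of the instance, including $\top$ and $\bot$. We read $A\sqsubseteq B$ as $A\sqcap A\sqsubseteq B$. The facts are:

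- $\mathsf{init}(A_0,A_0)$, $\mathsf{bot}(\bot,\bot)$, and $\mathsf{top}(A,\top)$ for each basic concept $A$;
- $\mathsf{init}(\{o\},\{o\})$ and $\mathsf{nom}(\{o\},\{o\})$ for each nominal;
- $\mathsf{sub}(r,s)$ for each axiom $r\sqsubseteq s$;
- $\mathsf p_1(A,f)$, $\mathsf p_2(A',f)$ and $\mathsf{head}(f,B)$ for each axiom $f=(A\sqcap A'\sqsubseteq B)$;
- $\mathsf{ex}(A,f)$, $\mathsf{fill}(f,B)$ and $\mathsf{role}(f,r)$ for each axiom $f=(A\sqsubseteq\exists r.B)$;
- $\mathsf{need}(A,f)$, $\mathsf{head}(f,B)$ and $\mathsf{role}(f,r)$ for each axiom $f=(\exists r.A\sqsubseteq B)$.

The inclusions are:
$$\mathsf{init}\subseteq S,\qquad S\circ\mathsf{top}\subseteq S,\qquad \mathsf{id}\subseteq\mathsf H,\qquad \mathsf H\circ\mathsf{sub}\subseteq\mathsf H,$$
$$((S\circ\mathsf p_1)\cap(S\circ\mathsf p_2))\circ\mathsf{head}\subseteq S,\tag{1}$$
$$\mathsf{id}\cap(\mathsf U\circ S\circ\mathsf{ex}\circ\mathsf{fill})\subseteq S,\tag{2}$$
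$$S\circ\mathsf{ex}\circ((\mathsf{fill}\circ S\circ\mathsf{need})\cap(\mathsf{role}\circ\mathsf H\circ\mathsf{role}^-))\circ\mathsf{head}\subseteq S,\tag{3}$$
$$S\circ\mathsf{nom}\circ S^-\circ S\subseteq S,\tag{4}$$
$$S\subseteq\mathsf{Ans},\qquad \mathsf U\circ S\circ\mathsf{bot}\circ\mathsf U\subseteq\mathsf{Ans}.$$
We claim that the instance is positive iff $(A_0,B_0)\in\mathsf{Ans}$.

**Soundness.** Let $\mathcal I$ be a model in which $A_0$ is non-empty. By induction, $(X,A)\in S$ implies $\emptyset\ne X^{\mathcal I}\subseteq A^{\mathcal I}$. For (4), note that two non-empty subsets of a singleton are equal. So $S$ contains no pair $(X,\bot)$, and $(A_0,B_0)\in\mathsf{Ans}$ implies $A_0^{\mathcal I}\subseteq B_0^{\mathcal I}$.

**Completeness.** Suppose that $(A_0,B_0)\notin\mathsf{Ans}$. Call $X$ *active* if $(X,X)\in S$. Every first component of a pair in $S$ is active.

Identify two active concepts if $S$ relates them to a common nominal. By (4), such concepts have the same $S$-successors, so this defines an equivalence. Take its classes as a domain, and put $[X]\in A^{\mathcal I}$ iff $(X,A)\in S$. Then $\top$ holds everywhere, $\bot$ holds nowhere, and every nominal is a singleton.

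Put $([X],[B])\in s^{\mathcal I}$ whenever $(X,A)\in S$, $A\sqsubseteq\exists r.B$ is an axiom, and $(r,s)\in\mathsf H$. Here $B$ is active by (2). The axioms $A\sqsubseteq\exists r.B$ and $r\sqsubseteq s$ hold by construction, and the others hold by (1) and (3). The element $[A_0]$ satisfies $A_0$ but not $B_0$. $\square$

### E.4 Proof of Theorem 5, part 2

We group variables as Nešetřil and Poljak [1985] do for cliques. First remove constants from the rules. A body atom $R(x,c)$ is replaced by a unary predicate defined by a two-variable rule from $R$ and a predicate holding only at $c$. Other occurrences are treated in the same way, with ground atoms turned into unary predicates that hold everywhere or nowhere. Write each unary atom $P(x)$ as $P(x,x)$.

The domain consists of the $j$-tuples of constants, and we identify a constant $a$ with $(a,\dots,a)$. Besides the database, take facts $\pi_i$ linking each tuple to its $i$-th component.

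Pad each rule to exactly $3j$ variables and divide them into three groups of $j$. Put the first variable of the head into group 1. If the head has a second, different variable, put it into group 3.

Suppose that a body atom $R(x,y)$ has $x$ at position $p$ of one group and $y$ at position $q$ of a group. It then requires the two groups to be related by $\pi_p\circ R\circ\pi_q^-$. For groups $g<g'$, let $E_{gg'}$ be the intersection of $\mathsf U$ with all requirements between them, taking converses where needed. Let $E_g$ be the intersection of $\mathsf{id}$ with all requirements within group $g$. Then
$$E=(E_1\circ E_{12}\circ E_2\circ E_{23}\circ E_3)\cap E_{13}$$
relates exactly those values of groups 1 and 3 that extend to a match of the body.

Let $p$ and $q$ now be the positions of the head variables. A head $P(x,y)$ gives the inclusion $\pi_p^-\circ E\circ\pi_q\subseteq P$. A head $P(x,x)$ gives $\mathsf{id}\cap(\pi_p^-\circ E\circ\mathsf U)\subseteq P$. On the predicates of the Datalog program, the least solution is its least model. $\square$

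### E.5 Proof of Corollary 1

Read an $\mathcal{EL}^{\exists}$ ontology as a graph on its concept names. The axioms $A\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$ are edges from $A$ to $B$. They carry, respectively, the empty word, an opening bracket of kind $r$, and a closing bracket of kind $r$.

A balanced walk from $A$ to $B$ implies $\mathcal O\models A\sqsubseteq B$, by induction on its structure.

Conversely, take the names as a domain, and let $X$ satisfy $A$ iff there is a balanced walk from $X$ to $A$. Give $X$ the $r$-successor $B$ whenever $X$ satisfies some $A$ with $A\sqsubseteq\exists r.B\in\mathcal O$. If this successor satisfies $C$ and $\exists r.C\sqsubseteq D\in\mathcal O$, the two walks and two edges combine into a balanced walk from $X$ to $D$. So this is a model, and subsumption coincides with balanced reachability.

Every instance of Dyck reachability is therefore an $\mathcal{EL}^{\exists}$ instance. In the other direction, encode the kinds of brackets by binary words of equal length, reversed for closing brackets. Replace each empty label by a matching pair. This costs a logarithmic factor. Finally, $\mathcal{EL}^{\exists}$ is contained in $\mathcal{ELHO}$, and Theorem 5 gives the remaining reduction. $\square$
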